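\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo,enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\rm(\roman*)}}
\setlist[enumerate,2]{label={\rm(\alph*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pro}{\operatorname{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily Composing projections onto halfspaces and hyperplanes: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
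\noindent
Ouyang determined how the composition of the projections onto two halfspaces of a
Hilbert space is related to the projection onto their intersection. We give a short
proof of this theorem that needs no formula for the latter projection and no convergence
result for subspaces. The starting point is written as its best approximation plus a
combination of the two normals. When the normals have nonpositive inner product, each
projection just replaces one coefficient by a minimum of two numbers. The same
computation proves Ouyang's companion theorem for a hyperplane and a halfspace. As
by-products, we find the iterates in closed form and improve the error factor
$\gamma^{k}$ to the sharp factor $\gamma^{2k-1}$.
\end{abstract}

\section{Introduction}

In all that follows,
\[
\boxed{\ \HH \text{ is a real Hilbert space,}\ }
\]
whose inner product and norm are written $\innp{\cdot,\cdot}$ and $\norm{\cdot}$. Given
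$u_1,u_2\in\HH$ and $\eta_1,\eta_2\in\RR$, define, for $i\in\{1,2\}$,
\[
\boxed{\ f_i(x):=\innp{x,u_i}-\eta_i,\qquad W_i:=\{x\in\HH: f_i(x)\le 0\},\qquad
H_i:=\{x\in\HH: f_i(x)=0\}.\ }
\]
For nonzero normals, put $\gamma:=|\innp{u_1,u_2}|/(\norm{u_1}\norm{u_2})$.

Alternating projections between two intersecting closed affine subspaces converge to the
best approximation of the starting point from the intersection; see
\cite[Chapter~9]{Deutsch}. For halfspaces this can fail \cite[Example~1.3]{BBHK}. Ouyang
\cite[Theorem~4.17]{Ouyang} described exactly what happens for two halfspaces, and proved
a companion result \cite[Theorem~6.5]{Ouyang} for a hyperplane and a halfspace.

The proof of the halfspace theorem in \cite{Ouyang}, which is the only one we know of,
starts from the explicit formulae for $\Pro_{W_1\cap W_2}$ in
\cite[Propositions~29.22 and~29.23]{BC}. These have nine and four cases, respectively.
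Seven lemmas then compare the projections region by region, and the rate is imported from
the corresponding result for two hyperplanes. Our aim is \emph{to prove both theorems
directly from the basic properties of a projector.}

We obtain the following results.
\begin{enumerate}
\item[\textbf{R1:}] Theorem~\ref{thm:WW} contains all of \cite[Theorem~4.17]{Ouyang}. For
dependent or orthogonal normals, $\Pro_{W_2}\Pro_{W_1}=\Pro_{W_1\cap W_2}$. For other
normals with $\innp{u_1,u_2}<0$, the iterates converge to the best approximation with
error factor $\gamma^{2k-1}$, where \cite{Ouyang} has $\gamma^k$. For other normals with
$\innp{u_1,u_2}>0$, one step gives a feasible point, and the theorem says when this point
is the best approximation.
\item[\textbf{R2:}] Theorem~\ref{thm:HW} contains all of \cite[Theorem~6.5]{Ouyang}, on
$\Pro_{W_2}\Pro_{H_1}$ and $\Pro_{H_1}\Pro_{W_2}$, with the same improvement of the rate.
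\end{enumerate}

The simplification comes from never computing $p=\Pro_{W_1\cap W_2}x$. We use only that
$x=p+au_1+bu_2$ for some Lagrange multipliers $a,b\ge0$. For unit normals with
$\innp{u_1,u_2}\le0$, the two projectors then act by
\[
a\mapsto\min\{a,\gamma b\}\qquad\text{and}\qquad b\mapsto\min\{b,\gamma a\},
\]
wherever $x$ lies. Orthogonal and opposite normals are the endpoints $\gamma=0$ and
$\gamma=1$ of the same calculation.

The ingredients are classical. The existence of the multipliers is a case of Farkas'
lemma, and we include its standard proof. The same multipliers are solved for explicitly
in \cite[Proposition~29.23]{BC} and \cite[Theorem~5.6]{Ouyang}. Updating one multiplier
at a time goes back to Hildreth \cite{Hildreth}, and the monotone behaviour of such
updates for matrices with nonpositive off-diagonal entries is familiar from linear
complementarity \cite{CPS}. For two subspaces, the exponent $2k-1$ is due to Aronszajn
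\cite{Aronszajn} and its sharpness to Kayalar and Weinert \cite{KW}. Conditions under
which two successive projections give the best approximation also appear in
\cite[Theorem~2.4 and Remark~2.7]{BBHK} and \cite[Theorem~3.1]{DDHT}. The general
Karush--Kuhn--Tucker theorem \cite[Theorem~5.2]{Ouyang}, a by-product of that paper, is
neither used nor reproved here.

Section~\ref{sec:aux} contains the two lemmas that we need. Two halfspaces are treated in
Section~\ref{sec:WW}, and a hyperplane with a halfspace in Section~\ref{sec:HW}.

As for notation, $\Pro_C$ is the projector onto a nonempty closed convex set $C$, and
$r^+:=\max\{r,0\}$. The letter $k$ denotes an integer, and $0^0:=1$.

\section{Auxiliary results}\label{sec:aux}

Multiplying $(u_i,\eta_i)$ by a positive number changes neither the sets, nor $\gamma$,
nor the sign of $\innp{u_1,u_2}$. Except in Theorems~\ref{thm:WW} and~\ref{thm:HW}, we
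therefore suppose that
\[
\boxed{\ \norm{u_1}=\norm{u_2}=1,\quad\text{and write}\quad c:=\innp{u_1,u_2},\quad
\gamma=|c|,\quad \delta:=\sqrt{1-\gamma^2}.\ }
\]
If $u_1,u_2$ are linearly independent, then $x\mapsto(f_1(x),f_2(x))$ maps $\HH$ onto
$\RR^2$, so that $H_1\cap H_2\ne\varnothing$.

\subsection*{Projections}

The following textbook facts are the only results that our two main proofs quote.

\begin{fact}\label{fact:P}
{\rm\cite[Theorem~3.16, Proposition~4.16, Examples~29.18 and~29.20]{BC}}
Let $C\subseteq\HH$ be nonempty, closed and convex, and let $x\in\HH$.
\begin{enumerate}
\item A point $p\in C$ equals $\Pro_Cx$ if and only if $\innp{x-p,w-p}\le0$ for all
$w\in C$. The map $\Pro_C$ is nonexpansive.
\item $\Pro_{H_i}x=x-f_i(x)u_i$ and $\Pro_{W_i}x=x-f_i(x)^+u_i$.
\end{enumerate}
\end{fact}

\subsection*{Coefficients at a feasible point}

Let $A\in\{W_1,H_1\}$ and $p\in C:=A\cap W_2$. Define
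\[
\sigma_i:=-f_i(p)\ge0\qquad\text{and}\qquad z(a,b):=p+au_1+bu_2 .
\]
We call $(a,b)\in\RR^2$ \emph{admissible} at $p$ if
\[
a\sigma_1=b\sigma_2=0,\qquad b\ge0,\qquad\text{and, when $A=W_1$, also } a\ge0 .
\]
The normals may be dependent, since the coefficients need not be unique.

\begin{lemma}\label{lem:mult}
Let $x\in\HH$. Then $\Pro_Cx=p$ if and only if $x=z(a,b)$ for some admissible pair
$(a,b)$.
\end{lemma}

\begin{proof}
If $(a,b)$ is admissible and $w\in C$, then
$\innp{au_1+bu_2,w-p}=af_1(w)+bf_2(w)\le0$. Hence $\Pro_Cz(a,b)=p$.

Conversely, let $\Pro_Cx=p$. The convex cone $N:=\{au_1+bu_2:(a,b)\text{ admissible}\}$
is closed: for independent normals it is an injective linear image of a closed subset of
$\RR^2$, and otherwise it is $\{0\}$, a closed ray or a line. Write $x-p=q+d$ with
$q:=\Pro_N(x-p)$. By Fact~\ref{fact:P}(i), $\innp{d,n}\le0$ for all $n\in N$, and
$\innp{d,q}=0$. Now $u_i\in N$ whenever $\sigma_i=0$, and $\pm u_1\in N$ if $A=H_1$.
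Therefore $p+\varepsilon d\in C$ for small $\varepsilon>0$, and
$0\ge\innp{x-p,d}=\norm{d}^2$. Thus $x-p=q\in N$.
\end{proof}

\begin{lemma}\label{lem:min}
Suppose that $c\le0$. For all $a,b\in\RR$,
\begin{subequations}\label{eq:rules}
\begin{align}
\Pro_{W_1}z(a,b)&=z\big(\min\{a,\gamma b+\sigma_1\},\,b\big),\label{eq:W1}\\
\Pro_{W_2}z(a,b)&=z\big(a,\,\min\{b,\gamma a+\sigma_2\}\big),\label{eq:W2}\\
\Pro_{H_1}z(a,b)&=z(\gamma b+\sigma_1,\,b).\label{eq:H1}
\end{align}
\end{subequations}
Moreover,
\begin{equation}\label{eq:norm}
\norm{u_1+\gamma u_2}=\norm{\gamma u_1+u_2}=\delta
\qquad\text{and}\qquad
\delta\max\{|a|,|b|\}\le\norm{z(a,b)-p}.
\end{equation}
\end{lemma}

\begin{proof}
Insert $f_1(z(a,b))=a-(\gamma b+\sigma_1)$ and $f_2(z(a,b))=b-(\gamma a+\sigma_2)$ into
Fact~\ref{fact:P}(ii) to get \eqref{eq:rules}. For \eqref{eq:norm}, use
$\norm{au_1+bu_2}^2=(a-\gamma b)^2+\delta^2b^2=(b-\gamma a)^2+\delta^2a^2$.
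\end{proof}

\section{Composing the projections onto two halfspaces}\label{sec:WW}

Here we take $A=W_1$ and
\[
\boxed{\ C:=W_1\cap W_2\neq\varnothing,\qquad T:=\Pro_{W_2}\Pro_{W_1}.\ }
\]

\subsection*{$u_1$ and $u_2$ have nonpositive inner product}

\begin{proposition}\label{prop:neg}
Suppose that $c\le0$. Let $x\in\HH$ and $p:=\Pro_Cx$. Use Lemma~\ref{lem:mult} to write
$x=z(a,b)$ with $(a,b)$ admissible at $p$, and set $\alpha:=\min\{a,\gamma b\}$. Then, for
every $k\ge1$,
\begin{equation}\label{eq:T}
T^kx=p+\gamma^{2k-2}\alpha\,(u_1+\gamma u_2)
\qquad\text{and}\qquad
\norm{T^kx-p}\le\gamma^{2k-1}\norm{x-p}.
\end{equation}
If $\gamma\in\{0,1\}$, then $Tx=p$.
\end{proposition}

\begin{proof}
For an admissible pair, $\sigma_1$ can be deleted from \eqref{eq:W1}: if $\sigma_1\ne0$,
then $a=0$, and the minimum is $0$ with or without $\sigma_1$. Likewise, $\sigma_2$ can be
deleted from \eqref{eq:W2}. So the two projectors act by $a\mapsto\min\{a,\gamma b\}$ and
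$b\mapsto\min\{b,\gamma a\}$. Both maps preserve admissibility, because the new
coefficient lies between $0$ and the old one. Since $\gamma\alpha\le b$, successive
projections give
\[
(a,b)\xrightarrow{\ \Pro_{W_1}\ }(\alpha,b)\xrightarrow{\ \Pro_{W_2}\ }(\alpha,\gamma\alpha)
\xrightarrow{\ \Pro_{W_1}\ }(\gamma^2\alpha,\gamma\alpha)
\xrightarrow{\ \Pro_{W_2}\ }(\gamma^2\alpha,\gamma^3\alpha)\longrightarrow\cdots,
\]
which is the formula for $T^kx$. By \eqref{eq:norm},
\[
\norm{T^kx-p}=\gamma^{2k-2}\alpha\delta\le\gamma^{2k-1}b\delta\le\gamma^{2k-1}\norm{x-p}.
\]
Finally, $\alpha=0$ if $\gamma=0$, and $\delta=0$ if $\gamma=1$.
\end{proof}

\subsection*{$u_1$ and $u_2$ have positive inner product}

\begin{proposition}\label{prop:pos}
Suppose that $c>0$, and let $x\in\HH$. Then $Tx\in C$, and
\begin{equation}\label{eq:fail}
Tx\ne\Pro_Cx\quad\Longleftrightarrow\quad
x\notin W_1,\quad \Pro_{W_1}x\notin W_2,\quad\text{and}\quad u_1\ne u_2 .
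\end{equation}
These conditions force $x\notin W_2$.
\end{proposition}

\begin{proof}
Write $y:=\Pro_{W_1}x=x-su_1$ and $Tx=y-tu_2$, where
\[
s:=f_1(x)^+\qquad\text{and}\qquad t:=f_2(y)^+=(f_2(x)-cs)^+.
\]
Then $f_1(Tx)=f_1(y)-ct\le-ct\le0$, so $Tx\in C$. The right side of \eqref{eq:fail} says
that $s>0$, $t>0$ and $u_1\neq u_2$. Note that $t>0$ forces $f_2(x)>0$.

Suppose that the right side fails. If $t=0$, then $Tx=\Pro_{W_1}x$. If $s=0$, then
$Tx=\Pro_{W_2}x$. If $u_1=u_2$ and $t>0$, then $s+t=f_2(x)$, and again $Tx=\Pro_{W_2}x$.
In each case, $Tx$ lies in $C$ and is nearest to $x$ in a superset of $C$. Hence
$Tx=\Pro_Cx$.

Suppose that the right side holds. Then $f_1(Tx)<0$, so every pair admissible at $Tx$ has
$a=0$. But $x-Tx=su_1+tu_2$ is not a multiple of $u_2$, because $s>0$ and $0<c<1$. By
Lemma~\ref{lem:mult}, $Tx\ne\Pro_Cx$.
\end{proof}

Together, the two propositions give the main theorem.

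\begin{theorem}\label{thm:WW}
Let $u_1,u_2\in\HH$ and $\eta_1,\eta_2\in\RR$ be arbitrary, and set
$T:=\Pro_{W_2}\Pro_{W_1}$ when $W_1\cap W_2\ne\varnothing$.
\begin{enumerate}
\item If $u_1,u_2$ are linearly dependent and $W_1\cap W_2\ne\varnothing$, then
$T=\Pro_{W_1\cap W_2}$.
\item If $u_1,u_2$ are linearly independent, then $W_1\cap W_2\ne\varnothing$,
$\gamma<1$, and the following hold for every $x\in\HH$, with $p:=\Pro_{W_1\cap W_2}x$.
\begin{enumerate}
\item If $\innp{u_1,u_2}=0$, then $Tx=p$.
\item If $\innp{u_1,u_2}<0$, then $\norm{T^kx-p}\le\gamma^k\norm{x-p}$ for all $k\ge0$.
For $k\ge1$, the factor $\gamma^k$ can be replaced by $\gamma^{2k-1}$.
\item If $\innp{u_1,u_2}>0$, then $Tx\in W_1\cap W_2$. For $x\in W_1\cup W_2$, we have
$Tx=p$. For $x\notin W_1\cup W_2$, we have $Tx=\Pro_{H_1}x=p$ if $\Pro_{H_1}x\in W_2$, and
$Tx\ne p$ otherwise.
\end{enumerate}
\end{enumerate}
\end{theorem}

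\begin{proof}
If some $u_i=0$, then the nonempty set $W_i$ is $\HH$, and (i) is trivial. Otherwise,
normalize $u_1$ and $u_2$; they are dependent exactly when $c=\pm1$.
Proposition~\ref{prop:neg} gives (i) for $c=-1$, as well as (ii)(a) and (ii)(b), where
$k=0$ is trivial. Proposition~\ref{prop:pos} gives (i) for $c=1$. It also gives (ii)(c),
since $\Pro_{W_1}x=\Pro_{H_1}x$ for $x\notin W_1$.
\end{proof}

\begin{remark}\label{rem:sharp}
Let $-1<c<0$.
\begin{enumerate}
\item The factor $\gamma^{2k-1}$ is sharp for every $k\geq 1$. Take $p\in H_1\cap H_2$ and
$x:=z(\gamma,1)$. Then $\Pro_Cx=p$, $\alpha=\gamma$ and $\norm{x-p}=\delta>0$, so equality
holds in \eqref{eq:T}.
\item As admissibility is preserved, Lemma~\ref{lem:mult} gives $\Pro_CT=\Pro_C$. By
\eqref{eq:T}, the fixed point set of $T$ is $C$. These two properties and the case $k=1$
of \eqref{eq:T} say that $T$ is a best approximation mapping with constant $\gamma$ in the
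sense of \cite[Definition~3.1]{BOW}. This recovers \cite[Theorem~4.12]{Ouyang} as well.
\end{enumerate}
\end{remark}

\section{Composing the projections onto a hyperplane and a halfspace}\label{sec:HW}

Now we take $A=H_1$ and
\[
\boxed{\ C:=H_1\cap W_2\ne\varnothing,\qquad R:=\Pro_{W_2}\Pro_{H_1},\qquad
S:=\Pro_{H_1}\Pro_{W_2}.\ }
\]
Replacing $(u_1,\eta_1)$ by $(-u_1,-\eta_1)$ does not change $H_1$, so only $c\le0$ has to
be considered.

\begin{proposition}\label{prop:HW}
Suppose that $c\le0$. Let $x\in\HH$ and $p:=\Pro_Cx$, and write $x=z(a,b)$ with $(a,b)$
admissible at $p$. Set $\beta:=\min\{b,\gamma a+\sigma_2\}$, and let $k\ge1$.
\begin{enumerate}
\item $R^kx=p+\gamma^{2k-1}b\,(u_1+\gamma u_2)$.
\item If $Sx\notin W_2$, then $0<\beta\le\gamma a$ and
$S^kx=p+\gamma^{2k-2}\beta\,(\gamma u_1+u_2)$.
\item If $\gamma\in\{0,1\}$, then $Rx=Sx=p$.
\end{enumerate}
\end{proposition}

\begin{proof}
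We apply \eqref{eq:rules} with $\sigma_1=0$.

(i): Since $b=0$ or $\sigma_2=0$, we have
$Rx=z(\gamma b,\min\{b,\gamma^2b+\sigma_2\})=z(\gamma b,\gamma^2b)$. The new pair is
admissible, so the formula follows by induction.

(ii): We always have $Sx=z(\gamma\beta,\beta)$, and hence
$f_2(Sx)=\delta^2\beta-\sigma_2$. If this is positive, then $b\ge\beta>0$, so $\sigma_2=0$
and $\beta\le\gamma a$. With $\sigma_2=0$, the rules give
$Sz(\gamma r,r)=z(\gamma^3r,\gamma^2r)$ for all $r\ge0$, and the formula follows by
induction.

(iii): If $\gamma=0$, then $\gamma b=0$ and $\beta=\min\{b,\sigma_2\}=0$. If $\gamma=1$,
then $u_1+u_2=0$. In both cases, $z(\gamma b,\gamma^2b)=z(\gamma\beta,\beta)=p$.
\end{proof}

\begin{theorem}\label{thm:HW}
Let $u_1,u_2\in\HH$ and $\eta_1,\eta_2\in\RR$ be such that $H_1\cap W_2\ne\varnothing$,
which is automatic for independent normals.
\begin{enumerate}
\item If $u_1,u_2$ are linearly dependent or orthogonal, then $R=S=\Pro_{H_1\cap W_2}$.
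\item Otherwise $\gamma<1$, and for $x\in\HH$, $p:=\Pro_{H_1\cap W_2}x$ and $k\ge0$:
\begin{enumerate}
\item $\norm{R^kx-p}\le\gamma^k\norm{x-p}$;
\item if $Sx\notin H_1\cap W_2$, then
$\norm{\Pro_{W_2}S^kx-p}\le\norm{S^kx-p}\le\gamma^k\norm{x-p}$.
\end{enumerate}
For $k\ge1$, the factor $\gamma^k$ can be replaced by $\gamma^{2k-1}$ in both estimates.
\end{enumerate}
\end{theorem}

\begin{proof}
If a normal vanishes, then the corresponding set is $\HH$, and (i) is trivial. Otherwise,
normalize $u_1$ and $u_2$ and arrange that $c\le0$. Then (i) is
Proposition~\ref{prop:HW}(iii). For $k\ge1$, the other two parts of that proposition give
$\norm{R^kx-p}=\gamma^{2k-1}b\delta$ and, in case (b),
$\norm{S^kx-p}\le\gamma^{2k-1}a\delta$. By \eqref{eq:norm}, both are at most
$\gamma^{2k-1}\norm{x-p}$. The bounds for $k=0$ are trivial. The first inequality in (b)
holds because $\Pro_{W_2}$ is nonexpansive and fixes $p$.
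\end{proof}

\begin{remark}
The formula for $\Pro_{H_1\cap W_2}$ in \cite[Theorem~5.6]{Ouyang} was not needed, but it
follows at once. Let $|c|<1$, and write $x=z(a,b)$ with $(a,b)$ admissible at $\Pro_Cx$.
Then $f_1(x)=a+cb$ and $f_2(x)-cf_1(x)=\delta^2b-\sigma_2$. As $b$ and $\sigma_2$ are
nonnegative with product $0$,
\[
\Pro_{H_1\cap W_2}x=x-au_1-bu_2,\qquad\text{where}\quad
b=\frac{(f_2(x)-cf_1(x))^+}{1-c^2}\quad\text{and}\quad a=f_1(x)-cb .
\]
\end{remark}

\section{Conclusion and future work}

Expanding the iterates around the best approximation reduces the convergence statements of
\cite[Theorems~4.17 and~6.5]{Ouyang} to the scalar rules \eqref{eq:rules}. The remaining
case, two halfspaces with $\innp{u_1,u_2}>0$, comes down to the sign of $f_1(Tx)$.

Ouyang \cite[Section~7]{Ouyang} asks for a way to treat more sets without exponentially
many cases. Part of our argument extends directly. Consider $m$ halfspaces $W_i$ with
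nonempty intersection $C$ and unit normals satisfying $\innp{u_i,u_j}\le0$ for $i\ne j$.
Finitely generated cones are closed, so Lemma~\ref{lem:mult} holds with the same proof, and
$x=\Pro_Cx+\sum_ia_iu_i$ with admissible coefficients. As in
Proposition~\ref{prop:neg}, $\Pro_{W_i}$ acts by
\[
a_i\mapsto\min\Big\{a_i,\ \sum_{j\ne i}|\innp{u_i,u_j}|\,a_j\Big\}.
\]
Under cyclic projections, the coefficients therefore decrease to admissible limits. The
limit of the iterates lies in every $W_i$ and has projection $\Pro_Cx$ onto $C$, so it
equals $\Pro_Cx$. We leave open the sharp rate for $m\ge3$, and the behaviour when the
inner products have mixed signs.

\end{document}
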